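\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf a}

\title{\textbf{Ensemble Kalman randomized maximum likelihood beyond the Gaussian regime: a three-halves law for weakly nonlinear problems with accurate data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

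\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman randomized maximum likelihood estimation is a derivative-free sampler that Stavrinides and Qian showed to be exact for linear Gaussian inverse problems in the mean field limit. This work analyzes it where the posterior is far from Gaussian. We take a Gaussian prior on $\R^d$, a fixed number $n<d$ of observations, Gaussian noise of size $\delta$, and a forward map equal to a surjective linear map plus a $C^1$ Lipschitz term of small size $\kappa\ge\delta$. If $\delta\ll\kappa$ and that term is nowhere affine along the unobserved directions, every Gaussian is asymptotically at total variation distance one from the posterior. We prove that the method nevertheless works when $\delta\ge C\kappa^{3/2}$. Started from its prior perturbations, with the noise level lowered gradually to $\delta$, it converges geometrically with high probability for $O(d\kappa^2/\delta^2)$ particles, and its mean field limit is within $O(\kappa^2/\delta)$ of the posterior in total variation. Under an explicit nondegeneracy condition the exponent $3/2$ is sharp: accurate mean field equilibria lose linear stability when $\kappa^3/\delta^2$ crosses a constant that we compute, and they cease to exist at $\delta\asymp\kappa^2$. A variant with a fixed gain avoids both thresholds.
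\end{abstract}

\section{Introduction}

An inverse problem asks for an unknown parameter given noisy observations of a forward map. In the geosciences and in engineering this map is often a simulator whose derivatives are unavailable. Ensemble Kalman inversion \cite{ILS} replaces derivatives by covariances of an ensemble of particles. Its behavior as an optimizer is well understood for linear maps \cite{SS,QB}, and there are nonlinear results with covariance inflation \cite{CT}.

In the Bayesian setting one wants samples from a posterior. Ensemble Kalman methods for this purpose have been built on Langevin dynamics \cite{GHLS} and on Gaussian moment matching \cite{HHRS}. An older idea is randomized maximum likelihood estimation (RMLE) \cite{Kit,OHR}, which solves one randomly perturbed least squares problem per sample. It underlies the iterative ensemble smoother of \cite{CO} and the randomize-then-optimize method \cite{RTO}. Stavrinides and Qian \cite{SQ} observed that ensemble Kalman inversion performs RMLE if each particle keeps the same data perturbation at every iteration. They proved this for linear maps in the mean field limit, and left nonlinear and non-Gaussian problems open.

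Those are the problems for which RMLE is used. When the data are accurate but do not determine the parameter, the posterior concentrates near a curved surface of solutions \cite{AGT}. RMLE can spread its samples along this surface while each one fits the data, which no Gaussian can do. The question is whether an ensemble Kalman method, whose particles all share one gain matrix, inherits this ability.

Existing theory does not answer it. Ensemble Kalman updates are biased for general nonlinear maps \cite{ESS,Ev}. The accuracy results of \cite{CHSV,CMSV} hold at a fixed noise level for nearly Gaussian or nearly linear problems, where the posterior is itself nearly Gaussian. The work \cite{JM} studies the special non-Gaussian joint laws for which a single update is exact.

We consider a nonlinearity of size $\kappa$, measured on the scale of the prior, and noise of size $\delta\le\kappa\ll1$. On the scale of the noise the nonlinearity has size $\kappa/\delta$, which is allowed to diverge. Our contributions are as follows.
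\begin{enumerate}
\item For $\delta\ge C\kappa^{3/2}$, we prove geometric convergence of the method after an initial phase of decreasing noise levels, for finite ensembles and in the mean field. The limiting particles are within $O(\kappa^2/\delta)$ of the nonlinear RMLE solutions, in coordinates that resolve the noise. The mean field limit is equally close to the posterior in total variation. For $\kappa^{3/2}\ll\delta\ll\kappa$ and a nowhere affine nonlinearity, its error thus tends to zero while that of every Gaussian tends to one.
\item We classify the mean field equilibria that are not asymptotically singular to the posterior, and compute their limiting error. Unless the nonlinearity is affine along the unobserved directions, accurate equilibria exist exactly when $\delta\gg\kappa^2$.
\item We compute where these equilibria lose linear stability. Under a nondegeneracy condition this happens at an explicit multiple of $\kappa^{3/2}$.
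\item We show that a gain estimated once from the prior gives error $O(\kappa)$ for all $\delta\le\kappa$.
\end{enumerate}
Section~\ref{sec:back} sets up the problem and the method. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} discusses their scope.

\section{Background}\label{sec:back}

\subsection{Problem formulation}

Consider a nondegenerate Gaussian prior on $\R^d$, and a forward map into $\R^n$, $n<d$, that is a perturbation of a surjective linear map. Whiten the prior, rotate so that the last $d-n$ coordinates span the kernel of the linear part, and transform the data. The method commutes with these affine changes. Writing $v=(a,b)\in\R^n\times\R^{d-n}$, we arrive at
\begin{equation}\label{eq:model}
v\sim\cN(0,I_d),\qquad H(v)=a+\kappa\phi(v),\qquad y\mid v\sim\cN(H(v),\Gamma),\qquad \Gamma=\delta^2\Sigma,
\end{equation}
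with $\Sigma$ positive definite. The data $y$ are fixed, and $\pi$ denotes the posterior. Put $f(b)=\phi(y,b)$, and let $\xi=(\xi_a,\xi_b)\sim\cN(0,I_d)$. We write $|\cdot|$ for Euclidean and spectral norms, a prime for a Jacobian, and $\phi'=[\phi_a\ \phi_b]$. The following is assumed throughout.

\begin{assumption}\label{ass}
The map $\phi$ is $C^1$, $|\phi'|\le1$, $|\E f(\xi_b)|\le1$, and $0<\delta\le\kappa\le1/2$.
\end{assumption}

Unless indicated otherwise, constants $c,C>0$ depend only on $n$, $\Sigma$ and $|y|$, and not on $d$ or $\phi$. Three ratios will appear:
\[
\Lambda=\kappa/\delta\ge1,\qquad \tau=\kappa\Lambda=\kappa^2/\delta,\qquad \mu=\kappa\Lambda^2=\kappa^3/\delta^2 .
\]
We measure errors in the coordinates
\[
u(v)=(g(v),b),\qquad g(v)=(H(v)-y)/\delta ,
\]
which express the misfit in units of the noise. The map $v\mapsto u$ is a $C^1$ diffeomorphism. Its inverse is given by the unique solution $a=\sa(u)$ of $a=y+\delta g-\kappa\phi(a,b)$, which satisfies
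\begin{equation}\label{eq:a}
\sa'=(I+\kappa\phi_a)^{-1}[\,\delta I\ \ {-\kappa\phi_b}\,],\qquad |\sa'|\le3\kappa,\qquad |\sa(u)-y|\le2\delta|g|+2\kappa|f(b)| .
\end{equation}

\subsection{Ensemble Kalman RMLE}

Each particle draws, once, independent perturbations $\eps\sim\cN(0,\Sigma)$ and $\xi\sim\cN(0,I_d)$. Set
\[
\zeta=(\eps,\xi_b),\quad z=(\zeta,\xi_a),\quad h(v)=(u(v),a),\quad \Gamma_u=\diag(\Sigma,I),\quad\Gamma_z=\diag(\Gamma_u,I).
\]
An RMLE solution $v_\star$ for that particle is a minimizer of
\[
|y+\delta\eps-H(v)|_{\Gamma^{-1}}^2+|\xi-v|^2=|z-h(v)|^2_{\Gamma_z^{-1}} .
\]
Algorithm~2 of \cite{SQ}, applied to this regularized problem, is the iteration $v_{i+1}=T(v_i)$ with
\begin{equation}\label{eq:T}
T(v)=v+K\,(z-h(v)),\qquad K=\Cov(v,h)\,(\Cov(h)+\Gamma_z)^{-1}.
\end{equation}
For an ensemble of size $J$, we view $v$ and $z$ as functions of the particle index, and $\Cov$ is the sample covariance. In the \emph{mean field}, they are square integrable random vectors and $\Cov$ is the true covariance. In both cases $\|X\|$ is the root mean square of $|X|$, and $[X]=|\Cov X|^{1/2}$. Thus $[X]\le\sqrt2\|X\|$ and $|\Cov(X,Y)|\le[X][Y]$. An \emph{equilibrium} is a fixed point of $T$. We write $\rho=\xi_a-a$ for the last block of $z-h$.

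\section{Ensemble Kalman RMLE for non-Gaussian posteriors}\label{sec:main}

We first state the convergence result, then the two thresholds, and then the variant with a fixed gain. Limits $\kappa\to0$ are taken along sequences $(\kappa,\delta)$ with $d,\phi,y,\Sigma$ fixed.

\subsection{Convergence}

Call $f$ \emph{nowhere affine} if it agrees with no affine map on a set of positive measure. Every real analytic map that is not affine has this property.

\begin{proposition}\label{prop:post}
\begin{enumerate}[(a)]
\item The law of $u$ under $\pi$ is within $C\kappa$ of $\cN(0,\Gamma_u)$ in total variation.
\item If $f$ is nowhere affine, $\kappa\to0$ and $\delta/\kappa\to0$, then $\inf_\gamma\TV(\gamma,\pi)\to1$, where $\gamma$ ranges over all Gaussian laws for $v$.
\end{enumerate}
\end{proposition}

We start each particle at its own prior perturbation, $v_0=\xi$, as in \cite{CO}. We also inflate the noise at first, a device familiar from \cite{ER}. Iteration $i$ uses \eqref{eq:T} with the same $\eps$ and $\xi$, but with $\delta$ replaced by $\delta_i$, where
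\begin{equation}\label{eq:sched}
\delta_i=\delta_0\quad(i\le i_0),\qquad \delta_{i+1}=\max\big\{\delta,\ \delta_i\big(1-c_1\min\{1,\delta_i/\kappa\}\big)\big\}\quad(i\ge i_0).
\end{equation}
From the first index $i_*$ with $\delta_{i_*}=\delta$, this is the unmodified algorithm.

\begin{theorem}\label{thm:conv}
There are constants $\delta_0,i_0,c_1,c,C$ such that the following holds whenever $\kappa^3\le c\delta^2$. Run the method from $v_0=\xi$ with the schedule \eqref{eq:sched}. Statements (a)--(c) hold in the mean field. For $t>0$ and an ensemble of size $J\ge C(d+t)\kappa^2/\delta^2$, statements (a) and (b) hold with probability at least $1-2e^{-t}$.
\begin{enumerate}[(a)]
\item We have $i_*\le C(\log(1/\kappa)+\kappa/\delta)$, and there is an equilibrium $v_\infty$ with
\[
\|u(v_i)-u(v_\infty)\|\le C(2/3)^{i-i_*}\qquad(i\ge i_*).
\]
\item $\|u(v_\infty)-\zeta\|+\|u(v_\infty)-u(v_\star)\|\le C\kappa^2/\delta$.
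\item $\TV(\law(v_\infty),\pi)\le C\kappa^2/\delta$.
\end{enumerate}
\end{theorem}

The error $\kappa^2/\delta$ is $O(\sqrt\kappa)$ throughout this range. For $\kappa^{3/2}\ll\delta\ll\kappa$ and nowhere affine $f$, the method is therefore consistent while every method that reports a Gaussian has asymptotically maximal error.

\subsection{Thresholds for accuracy and stability}

Both thresholds are governed by the part of $f$ that linear regression misses. Define
\[
\Phi=\E f'(\xi_b),\qquad f^\perp=f(\xi_b)-\E f(\xi_b)-\Phi\xi_b,\qquad N=\E\big[f^\perp (f^\perp)^\top\big].
\]
By Gaussian integration by parts, $f^\perp$ is uncorrelated with $z$. Also, $N=0$ exactly when $f$ is affine.

\begin{theorem}\label{thm:acc}
Suppose $N\ne0$, $\kappa\to0$ and $\kappa^2/\delta\to\tau_\infty\in[0,\infty]$. The infimum of $\TV(\law(v),\pi)$ over all mean field equilibria $v$ tends to $1$ if $\tau_\infty=\infty$. Otherwise it tends to
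\begin{equation}\label{eq:limitTV}
\TV\big(\cN(-2\tau_\infty Ny,\ \Sigma+4\tau_\infty^2N^2),\ \cN(0,\Sigma)\big),
\end{equation}
which vanishes only for $\tau_\infty=0$.
\end{theorem}

Accurate equilibria thus exist well beyond the range of Theorem~\ref{thm:conv}. Their stability is decided by the symmetric matrix
\[
B=\tfrac12\,\E\big[(\xi_b\xi_b^\top-I)\;y^\top N\Sigma^{-1}f(\xi_b)\big],
\]
with eigenvalues $\beta_1,\dots,\beta_{d-n}$. If $f$ has bounded second derivatives, $B$ is half the mean Hessian of $y^\top N\Sigma^{-1}f$.

\begin{theorem}\label{thm:stab}
Let $\kappa\to0$, $\kappa^2/\delta\to0$ and $\kappa^3/\delta^2\to\mu_\infty\in(0,\infty]$. Take any mean field equilibria $v$ with $\TV(\law(v),\pi)\to0$, and let $\cL$ be the G\^ateaux derivative of $T$ at $v$, acting on $L^2$.
\begin{enumerate}[(a)]
\item If $\mu_\infty<\infty$ and $-9/8<\mu_\infty\beta_k<3/4$ for all $k$, then eventually the spectral radius of $\cL$ is less than one.
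\item If $\beta_k\ne0$ and $\mu_\infty\beta_k\notin[-9/8,3/4]$ for some $k$, then eventually $\cL$ has an eigenvalue of modulus greater than one.
\end{enumerate}
\end{theorem}

\begin{corollary}
Suppose $B\neq0$, $\kappa\to0$ and $\delta/\kappa^{3/2}\to0$. Then every sequence of mean field equilibria with $\TV(\law(v),\pi)\to0$ is eventually linearly unstable.
\end{corollary}

\begin{proof}
Since $B\ne0$ implies $N\ne0$, Theorem~\ref{thm:acc} applied along subsequences forces $\kappa^2/\delta\to0$. Now use Theorem~\ref{thm:stab}(b) with $\mu_\infty=\infty$.
\end{proof}

The exponent comes from a feedback loop. A displacement of $b$ changes the normalized misfits, and hence the gain, by $\Lambda$ times its size. The gain multiplies an equilibrium residual $g-\eps$ of size $\tau$ and displaces $b$ again. The amplification is $\Lambda\tau=\kappa^3/\delta^2$.

For example, take $n=1$, $\Sigma=1$, $y=1$ and $H(v)=a+\kappa\cos b_1$. Then $N=\frac12(1-e^{-1})^2$, and the only nonzero eigenvalue of $B$ is $-\frac12Ne^{-1/2}$. Stability is lost at $\mu_\infty=9\sqrt e/(4N)\approx18.6$.

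\subsection{A fixed gain}

Let $A$ be the least squares slope of $H$, fitted with an intercept on an independent prior sample of size $J_0$. Consider the iteration
\begin{equation}\label{eq:frozen}
v_{i+1}=\xi+A^\top(AA^\top+\Gamma)^{-1}\big(y+\delta\eps-H(v_i)+A(v_i-\xi)\big).
\end{equation}
This is the Gauss--Newton step of \cite{CO} with its sensitivity matrix held fixed. Its limit is a randomize-then-optimize proposal \cite{RTO} with $A$ in place of a Jacobian. The next result shows that the thresholds above are not forced by the use of a shared gain.

\begin{proposition}\label{prop:frozen}
Let $\kappa\le c$ and $J_0\ge C(d+t)$. With probability at least $1-2e^{-t}$, the matrix $A$ has the following property for every $\delta\le\kappa$. The iteration \eqref{eq:frozen} is a global contraction with factor $C\kappa$, and, given $A$, the law of its limit is within $C\kappa$ of $\pi$ in total variation.
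\end{proposition}

\section{Nonlinear Analysis}\label{sec:proofs}

Section~\ref{ss:laws} treats the posterior and a family of candidate limits. Section~\ref{ss:conv} proves convergence, Section~\ref{ss:eq} classifies the equilibria, and Section~\ref{ss:spec} analyzes their spectrum.

\subsection{The posterior and the candidate limits}\label{ss:laws}

The Gaussian Poincar\'e inequality gives $\E|f(\xi_b)|^2\le n+1$. Hence $\E|\sa(\zeta)-y|^2\le C\kappa^2$ by \eqref{eq:a}.

\begin{proof}[Proof of Proposition~\ref{prop:post}]
(a) By a change of variables, the posterior density of $u$ relative to $\cN(0,\Gamma_u)$ is proportional to $q=e^{-|\sa(u)|^2/2}/\det(I+\kappa\phi_a)$. With $q_0=e^{-|y|^2/2}$ we have $|q-q_0|\le C(\kappa+|\sa(u)-y|)$. The distance is at most $\E|q(\zeta)-q_0|/q_0\le C\kappa$.

(b) Put $x=(a-y)/\kappa$. Then $|x+f(b)|\le|g|/\Lambda+|a-y|$, which tends to zero in $\pi$-probability. Choose $s\to0$ so that $S=\{|x+f(b)|\le s\}$ satisfies $\pi(S)\to1$.

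Under a Gaussian $\gamma$, the law of $x$ given $b$ is $\cN(\ell(b),V)$ with $\ell$ affine. Fix $\alpha>0$ and let $U=\{b:\gamma(S\mid b)>\alpha\}$. If $b\in U$, a ball of radius $s$ has conditional probability above $\alpha$, so $|V|^{1/2}\le s/\alpha$. Chebyshev's inequality then gives $|\ell(b)+f(b)|\le C_\alpha s$. We claim that
\[
\sup_\ell\Pb\big(|\ell(\xi_b)+f(\xi_b)|\le C_\alpha s\big)\to0 .
\]
Otherwise take maps $\ell$ for which these probabilities stay bounded below. If their coefficients are unbounded, normalizing and passing to a limit gives a nonzero affine map that vanishes on a set of positive measure. If they are bounded, a limit agrees with $-f$ on such a set. Both are impossible.

By (a), the set $S\cap\{b\notin U\}$ therefore has $\pi$-measure tending to one, uniformly in $\gamma$. Its $\gamma$-measure is at most $\alpha$, and $\alpha$ was arbitrary.
\end{proof}

For a deterministic matrix $D\in\R^{d\times n}$ with row blocks $D_g,D_b$, consider the equation
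\begin{equation}\label{eq:D}
u-\zeta=D\rho,\qquad\text{equivalently}\qquad u+D\sa(u)=w,\quad w:=\zeta+D\xi_a .
\end{equation}
It is a linear projection of the equation $h(v)=z$, of the kind solved in \cite{RTO}. Let $W=\Gamma_u+DD^\top$, the covariance of $w$.

\begin{lemma}\label{lem:family}
Let $|D|\le R$ and $6R\kappa\le1$. Then \eqref{eq:D} has a unique solution $v_D$. In the mean field it satisfies $\|a-y\|\le C_R\kappa$ and
\[
\TV\big(\law(u(v_D)),\cN(-Dy,W)\big)\le C_R\kappa,\qquad \TV(\law(v_D),\pi)\le C_R(\kappa+|D|).
\]
\end{lemma}

\begin{proof}
Put $s(u)=D(\sa(u)-y)$ and $u_0=\zeta+D(\xi_a-y)$, whose law is $\gamma=\cN(-Dy,W)$. The equation reads $u+s(u)=u_0$. Since $|s'|\le3R\kappa\le1/2$, it has a unique solution, and $\|a-y\|\le2\|\sa(u_0)-y\|\le C_R\kappa$.

The solution has density $\gamma(u+s(u))\det(I+s'(u))$. Gaussian integration by parts gives
\[
\mathrm{KL}(\gamma\,\|\,\law(u))=\E_\gamma\big[\tfrac12s^\top W^{-1}s+\operatorname{tr}s'-\log\det(I+s')\big].
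\]
As $s'$ has rank at most $n$, the last two terms together are at most $n|s'|^2$. The divergence is thus at most $C_R\kappa^2$, and Pinsker's inequality gives the first bound. Conditioning on $\xi_a$ shows that $\TV(\gamma,\cN(0,\Gamma_u))\le C|D|$. Proposition~\ref{prop:post}(a) then gives the second.
\end{proof}

\subsection{Convergence analysis}\label{ss:conv}

\subsubsection{Sampling error}

We use the following result \cite[Theorem 5.39 and Remark 5.40]{Ver}. For $J\ge m+t$ independent copies of a sub-Gaussian vector in $\R^m$, with probability at least $1-2e^{-t}$, the empirical second moment matrix is within $C\sqrt{(m+t)/J}$ of its mean in spectral norm. Here $C$ depends only on the sub-Gaussian norm.

By Gaussian concentration, this applies to $(1,z,f(\xi_b))$. So for $0<\eta\le1$ and $J\ge C(d+t)/\eta^2$, with that probability,
\begin{equation}\label{eq:event}
\Cov\big((z,f(\xi_b))\big)\text{ is within $\eta$ of its true value},\qquad \|\eps\|+\|\xi_a\|+\|f(\xi_b)\|\le C .
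\end{equation}
In the mean field \eqref{eq:event} holds with $\eta=0$. The two cases can now be treated together.

\subsubsection{A contraction estimate}

Let $v^\circ$ be defined by $u(v^\circ)=\zeta$. For a difference $\Delta v=(\Delta a,\Delta b)$, put
\[
\|\Delta v\|_*=\|\Delta a\|/\kappa+8\|\Delta b\| .
\]

\begin{lemma}\label{lem:contr}
There are constants $\theta,\mu_0\in(0,1/2]$ with the following property. Suppose $\mu\le\mu_0$, and \eqref{eq:event} holds with $\eta\le\theta/\Lambda$. Then $T$ is a $2/3$-contraction for $\|\cdot\|_*$ on
\[
\mathcal B=\{v:\|v-v^\circ\|_*\le\theta/\Lambda^2\},
\]
and maps $\mathcal B$ into the concentric ball of $3/4$ the radius. Its fixed point satisfies $u-\zeta=D\rho$ for a matrix $D$ with $|D|\le C\tau$, and $\|\rho\|\le C$.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $\theta$. We will take $\mu_0\le\theta$, so that $\kappa\le\kappa\Lambda\le\theta$. Use the variables
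\[
\tilde v=(x,b),\qquad x=\frac{a-y}{\kappa},\qquad e=\Big(\frac{g-\eps}{\Lambda},\ b-\xi_b\Big)=\Big(x+\phi(v)-\frac\eps\Lambda,\ b-\xi_b\Big).
\]
Let $\tilde K=[K_g\ K_b\ K_a]$ be the gain for $\tilde v$, split according to $h=(g,b,a)$, and let $M=[\Lambda K_g\ \ K_b]$. The update is
\begin{equation}\label{eq:scaled}
\tilde v\mapsto\tilde v-Me+K_a\rho .
\end{equation}

\emph{Bounds on the gain.} Let $\Delta$ denote differences between two elements of $\mathcal B$. Since $|\Delta\phi|\le\kappa|\Delta x|+|\Delta b|$, we have $\|\Delta e\|\le C\|\Delta v\|_*$ and $\|\Delta h\|\le C\Lambda\|\Delta v\|_*$. At $v^\circ$ we have $e=0$ and, by \eqref{eq:a} and \eqref{eq:event}, $\|x\|\le C$. Hence, throughout $\mathcal B$,
\[
[\tilde v]+[h]+\|\rho\|\le C,\qquad [a]\le C\kappa,\qquad\|e\|\le C\theta/\Lambda^2 .
\]
Since $\Cov(h)+\Gamma_z\succeq\Gamma_z$, it follows that $|\tilde K|\le C$ and $|\Delta\tilde K|\le C\Lambda\|\Delta v\|_*$. The definition of the gain can be written as $\tilde K\Gamma_z=\Cov(\tilde v-\tilde Kh,h)$. Its last block is $K_a=\Cov(\tilde v-\tilde Kh,a)$. Therefore
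\begin{equation}\label{eq:lip}
|\Delta M|\le C\Lambda^2\|\Delta v\|_*,\qquad|K_a|\le C\kappa,\qquad|\Delta K_a|\le C\kappa\Lambda\|\Delta v\|_* .
\end{equation}

At $v^\circ$, the variable $x$ equals $\eps/\Lambda-f(\xi_b)$ up to $O(\kappa)$ in root mean square. So, up to errors $O(\eta+\kappa)$,
\[
\Cov(\tilde v,h)=\begin{bmatrix}\Sigma/\Lambda&-\Phi&0\\0&I&0\end{bmatrix},\qquad\Cov(h)+\Gamma_z=\diag(2\Sigma,2I,I).
\]
Together with \eqref{eq:lip}, this shows that throughout $\mathcal B$,
\begin{equation}\label{eq:M0}
|M-M_0|\le C\Lambda(\eta+\kappa)+C\theta\le C\theta,\qquad M_0:=\frac12\begin{bmatrix}I&-\Phi\\0&I\end{bmatrix}.
\end{equation}

\emph{Contraction.} Subtract two instances of \eqref{eq:scaled}. The result is $\Delta\tilde v-M_0\Delta e$ plus terms of the forms $(M-M_0)\Delta e$, $(\Delta M)e$, $(\Delta K_a)\rho$ and $K_a\Delta a$. Each of these four has root mean square at most $C\theta\|\Delta v\|_*$. The main term is
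\[
\Delta\tilde v-M_0\Delta e=\tfrac12\big(\Delta x-\Delta\phi+\Phi\Delta b,\ \Delta b\big).
\]
Since $|\Phi|\le1$, we obtain
\[
\|\Delta T(v)\|_*\le\tfrac12\|\Delta x\|+5\|\Delta b\|+C\theta\|\Delta v\|_*\le\big(\tfrac58+C\theta\big)\|\Delta v\|_* .
\]
Fix $\theta$ so that this factor is at most $2/3$ and $|M-M_0|\le1/8$.

At the center, the step is $K_a\rho$. Hence $\|T(v^\circ)-v^\circ\|_*\le C\kappa=C\mu/\Lambda^2$, which is at most $\theta/(12\Lambda^2)$ for small $\mu_0$. This gives the inclusion, and thus a fixed point. There $Me=K_a\rho$, and $|M^{-1}|\le8$ because $|M_0^{-1}|\le4$. Take $D=\diag(\Lambda I,I)M^{-1}K_a$.
\end{proof}

\subsubsection{Convergence from the prior}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Note that $\kappa\le\tau\le\mu\le c$. We work on the event \eqref{eq:event} with $\eta=c/\Lambda$.

At noise level $\delta_i$, put $\kappa_i=\max\{\kappa,\delta_i\}$ and $\Lambda_i=\kappa_i/\delta_i\le\Lambda$. Replacing $(\kappa,\phi)$ by $(\kappa_i,\kappa\phi/\kappa_i)$ leaves $H$ unchanged and preserves Assumption~\ref{ass} and \eqref{eq:event}. Also $\kappa_i^3/\delta_i^2\le\max\{\mu,\delta_0\}$. If $\delta_0,c\le\mu_0$, Lemma~\ref{lem:contr} therefore applies at every level. Denote its ball by $\mathcal B_i$.

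\emph{Step 1: entering the first ball.} Let $\bar K_i$ be the mean field gains for the linear map $H(v)=a$ at level $\delta_0$, starting from $\xi$. Let $\bar v_i$ and $\bar h_i$ be the iterates of that linear problem, computed with these gains on the given perturbations. Then $\bar b_i=\xi_b$. After diagonalizing $\Sigma$, the coordinates of $\bar a_i$ decouple. Put
\[
\Pi=I+\delta_0^{-2}\Sigma^{-1},\qquad \bar a_\star=y+\delta_0\eps+\Pi^{-1}(\xi_a-y-\delta_0\eps).
\]
In each coordinate, the linear residual recursion \cite[Proposition 3.1]{SQ} reads
\[
\bar a_i-\bar a_\star=m_i(\xi_a-\bar a_\star),\qquad m_0=1,\qquad m_{i+1}=m_i/(1+\Pi\operatorname{Var}\bar a_i).
\]
The variable $\bar a_\star$ has variance $\Pi^{-1}$ and is uncorrelated with $\xi_a-\bar a_\star$. So $\operatorname{Var}\bar a_i\ge\Pi^{-1}$ and $m_i\le2^{-i}$. It follows that $\|\bar a_i-y-\delta_0\eps\|\le C(\delta_0^2+2^{-i})$. Fix $\delta_0$, and then $i_0$, so that this is at most $\theta\delta_0/2$ for $i=i_0$.

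For $i\le i_0$, the variables $\bar v_i$ and $\bar h_i$ are affine in $z$ with bounded coefficients, and $\|z-\bar h_i\|+\|\phi(\bar v_i)\|\le C$. As long as $\|v_i-\bar v_i\|\le1$, \eqref{eq:event} therefore gives
\[
|K_i-\bar K_i|+\|h(v_i)-\bar h_i\|\le C(\eta+\kappa+\|v_i-\bar v_i\|).
\]
By induction, $\|v_{i_0}-\bar v_{i_0}\|\le C(\eta+\kappa)$. The center of $\mathcal B_{i_0}$ is within $C\kappa$ of $(y+\delta_0\eps,\xi_b)$. Hence $v_{i_0}\in\mathcal B_{i_0}$ if $c$ is small.

\emph{Step 2: lowering the noise.} If $v_i\in\mathcal B_i$, then $v_{i+1}$ is within $\frac34\theta/\Lambda_i^2$ of its center. Write $\delta_{i+1}=(1-s)\delta_i$, where $0\le s\le c_1/\Lambda_i$. The center solves $H(a,\xi_b)=y+\delta_i\eps$. It therefore moves by at most $2s\delta_i|\eps|$, and only in $a$. In the norm of level $i$ this is at most $Cc_1/\Lambda_i^2$.

On changing level, the norm grows by a factor at most $(1-s)^{-1}$, and the radius is multiplied by at least $(1-s)^2$. Choose $c_1$ with $\frac34\theta+Cc_1\le(1-c_1)^3\theta$. Then $v_{i+1}\in\mathcal B_{i+1}$.

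The levels decrease geometrically while $\delta_i>\kappa$. Afterwards $1/\delta_i$ increases by at least $c_1/\kappa$ per step until $\delta$ is reached. This bounds $i_*$. The contraction at the final level, with $\|\Delta u\|\le C\Lambda\|\Delta v\|_*$, proves (a).

\emph{Step 3: the limit.} Lemma~\ref{lem:contr} gives $\|u(v_\infty)-\zeta\|\le C\tau$, and Lemma~\ref{lem:family} gives (c). An RMLE solution satisfies
\begin{equation}\label{eq:stat}
v-\xi=\delta^{-1}A^\top\Sigma^{-1}(\eps-g)
\end{equation}
with $A=H'(v)$. For any $A=[A_a\ A_b]=[I\ 0]+O(\kappa)$, equation \eqref{eq:stat} implies
\begin{equation}\label{eq:stat2}
g-\eps=\delta\Sigma A_a^{-\top}\rho,\qquad b-\xi_b=-A_b^\top A_a^{-\top}\rho .
\end{equation}
Thus $|u-\zeta|\le C\kappa|\rho|$, while $|\rho|\le|\xi_a-\sa(\zeta)|+3\kappa|u-\zeta|$. So $\|u(v_\star)-\zeta\|\le C\kappa$, which completes (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frozen}]
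Apply the sampling bound to $(1,\xi,\phi(\xi)-\E\phi(\xi))$. It gives $A=[I\ 0]+O(\kappa)$ with the stated probability. Then $v\mapsto H(v)-Av$ is $C\kappa$-Lipschitz and $|A^\top(AA^\top+\Gamma)^{-1}|\le C$, so \eqref{eq:frozen} is a contraction. Its fixed point solves \eqref{eq:stat}. By \eqref{eq:stat2}, it equals $v_D$ with $|D|\le C\kappa$, and Lemma~\ref{lem:family} applies.
\end{proof}

\subsection{Classification of equilibria}\label{ss:eq}

From here on we work in the mean field, and constants may depend on $d$ and $\phi$.

\begin{lemma}\label{lem:bounded}
For each $\alpha>0$ there is $R$ such that, for small $\kappa$, every equilibrium with $\TV(\law(v),\pi)\le1-\alpha$ equals $v_D$ for some $|D|\le R$.
\end{lemma}

\begin{proof}
The law of $v$ is not supported on a hyperplane, so $\Cov(v)$ is invertible. Since $h$ contains the coordinates of $v$, the gain has rank $d$. Thus $z-h$ lies almost surely in the $n$-dimensional space $\ker K$.

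If this space projects onto the last block, then $u-\zeta=D\rho$ for some $D$. A leading right singular vector $p$ of $D$ satisfies $|D|\,|p^\top\rho|\le|u-\zeta|$. Otherwise $p^\top\rho=0$ for some unit vector $p$, and we set $|D|=\infty$.

By Proposition~\ref{prop:post}(a) and \eqref{eq:a}, there is $R_1=R_1(\alpha)$ such that $|u-\zeta|\le R_1$ and $|a-y|\le R_1\kappa$ hold together with probability at least $\alpha/2$. Hence, if $|D|>0$,
\[
\alpha/2\le\Pb\big(|p^\top(\xi_a-y)|\le R_1/|D|+R_1\kappa\big)\le R_1/|D|+R_1\kappa .
\]
For small $\kappa$ this gives $|D|\le4R_1/\alpha$.
\end{proof}

For $v=v_D$, regress $a$ on $w$. That is, put
\[
P=[P_g\ P_b]=\Cov(a,w)W^{-1},\qquad\Omega=\Cov(a-Pw).
\]

\begin{lemma}\label{lem:self}
Fix $R$, and let $\kappa$ be small and $|D|\le R$. Then $v_D$ is an equilibrium if and only if
\begin{equation}\label{eq:self}
D=\Psi(D):=\Cov(w,a)+\begin{bmatrix}2P_g^{-1}\Omega\\0\end{bmatrix}.
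\end{equation}
In that case $K=\frac12\Cov(v,w)W^{-1}[I\ D]$, and
\begin{equation}\label{eq:Dasym}
D_b=O_R(\kappa),\qquad D_g=2\tau N+O_R(\kappa+\kappa\tau).
\end{equation}
If $\tau$ stays bounded and $R$ is large enough, \eqref{eq:self} has a solution with $|D|\le R$ for all small $\kappa$.
\end{lemma}

\begin{proof}
As a function of $w$, the variable $a$ solves $a=\sa(w-Da)$. Gaussian integration by parts and \eqref{eq:a} give
\begin{equation}\label{eq:P}
P=\E\big[(I+\sa'D)^{-1}\sa'\big],\qquad P_g=\delta(I+O_R(\kappa)),\qquad P_b=-\kappa\,\E\phi_b(v)+O_R(\kappa^2).
\end{equation}
In particular $P_g$ is invertible.

We have $z-h=(-D\rho,\rho)$, and $\Cov(\rho)=I+O_R(\kappa)$ is invertible. So $v_D$ is an equilibrium exactly when $K=K_u[I\ D]$ for some $K_u$, that is, when
\[
K_u[I\ D](\Cov(h)+\Gamma_z)=\Cov(v,h)
\]
is solvable for $K_u$. Multiply on the right by $[I\ D]^\top$ and by $[0\ I]^\top$, whose columns together form a basis. Since $[I\ D]h=[I\ D]z=w$, we get the equivalent pair
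\[
2K_uW=\Cov(v,w),\qquad K_u\big(\Cov(w,a)+D\big)=\Cov(v,a).
\]
The first equation gives the formula for $K$. The second becomes
\[
\Cov(v,w)W^{-1}\big(\Cov(w,a)+D\big)=2\Cov(v,a).
\]
This is linear in the slot occupied by $v$, so we may replace $v$ there by its invertible linear image $(a,w_b)=(a,b+D_ba)$. The rows for $w_b$ say that $D_b=\Cov(w_b,a)$. Since $\Cov(a)=\Omega+P\Cov(w,a)$, the rows for $a$ say that $P(D-\Cov(w,a))=2\Omega$. Together these are \eqref{eq:self}.

We now estimate $\Psi$. First, $\Cov(w,a)=WP^\top=O_R(\kappa)$. Next, in $L^2$,
\[
g=w_g-D_gy+O_R(\kappa),\qquad\phi(v)=f(\xi_b)+O_R(\kappa+|D_b|),\qquad\xi_b=w_b+O(|D_b|).
\]
So $a=y+\delta g-\kappa\phi(v)$ is the sum of an affine function of $w$, the term $-\kappa f^\perp$, and an error $O_R(\kappa^2+\kappa|D_b|)$. As $f^\perp$ is uncorrelated with $w$, we get $\Omega=\kappa^2(N+O_R(\kappa+|D_b|))$. Therefore
\[
\Psi_b=O_R(\kappa),\qquad\Psi_g=2\tau N+O_R\big(\kappa+\tau(\kappa+|D_b|)\big),
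\]
which proves \eqref{eq:Dasym}.

Finally let $R\ge4|N|\sup\tau+2$. For small $\kappa$, the continuous map $\Psi$ preserves the compact convex set $\{|D_g|\le R/2,\ |D_b|\le C_R\kappa\}$. Brouwer's theorem gives a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Consider equilibria whose distance from $\pi$ stays bounded away from one along a subsequence. By Lemma~\ref{lem:bounded} they equal $v_D$ with $D$ bounded. If $\tau_\infty=\infty$, this contradicts \eqref{eq:Dasym}, because $N\ne0$.

If $\tau_\infty<\infty$, any equilibria $v_D$ with bounded $D$ satisfy $D_g\to2\tau_\infty N$ and $D_b\to0$. By Lemma~\ref{lem:family} and Proposition~\ref{prop:post}(a), their distance from $\pi$ tends to \eqref{eq:limitTV}, which is less than one. Such equilibria exist by Lemma~\ref{lem:self}, so the infimum has the same limit.
\end{proof}

\subsection{Spectral analysis of the linearized iteration}\label{ss:spec}

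\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Here $\Lambda=\sqrt{\mu/\kappa}\to\infty$, so $\kappa=o(\tau)$ and $\tau=o(\mu)$. By Lemmas~\ref{lem:bounded} and~\ref{lem:self}, $v=v_D$ with $D_g=2\tau N+O(\kappa)$ and $D_b=O(\kappa)$. In $L^2$ we have
\[
u\to\zeta,\qquad v\to(y,\xi_b),\qquad x\to-f(\xi_b),\qquad\rho\to\xi_a-y .
\]
We use the variables of \eqref{eq:scaled}, which does not change the spectrum. By Lemma~\ref{lem:self},
\[
\tilde K=\frac12\begin{bmatrix}P/\kappa\\ [0\ I]-D_bP\end{bmatrix}[I\ D].
\]
With \eqref{eq:P} this gives $M\to M_0$, $K_a=O(\kappa)$, and
\[
\tilde v-\tilde Kh\to\psi:=\big(-f(\xi_b)+\tfrac12\Phi\xi_b,\ \tfrac12\xi_b\big)\quad\text{in }L^2 .
\]

\emph{Step 1: the derivative.} A perturbation $\dot v=(\dot x,\dot b)$ produces
\[
\dot h=\big(\Lambda((I+\kappa\phi_a)\dot x+\phi_b\dot b),\ \dot b,\ \kappa\dot x\big),
\]
where the derivative exists in $L^2$ by dominated convergence. Differentiating \eqref{eq:T} gives
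\[
\cL\dot v=\cL_0\dot v+(\mathcal C\dot v)\rho,\qquad\cL_0\dot v=\dot v-\tilde K\dot h,\qquad\mathcal C\dot v=\dot{\tilde K}\begin{bmatrix}-D\\I\end{bmatrix}.
\]
The operator $\cL_0$ is multiplication by the random matrix
\begin{equation}\label{eq:L0}
\frac12\begin{bmatrix}I&\Phi-\phi_b(v)\\0&I\end{bmatrix}+o(1),
\end{equation}
with an error that is uniform over the probability space. Hence $\lambda(\lambda-\cL_0)^{-1}$ is eventually bounded, uniformly over complex $|\lambda|\ge3/4$.

Differentiating $\tilde K(\Cov(h)+\Gamma_z)=\Cov(\tilde v,h)$ gives
\[
\mathcal C\dot v=\Cov(\cL_0\dot v,Q^\top h)+\Cov(\tilde v-\tilde Kh,Q^\top\dot h),\qquad Q=(\Cov(h)+\Gamma_z)^{-1}\begin{bmatrix}-D\\I\end{bmatrix}.
\]
The matrix $Q$ is bounded. Its blocks satisfy $(\Cov(u)+\Gamma_u)Q_u=-D-\Cov(u,a)Q_a$, where $\Cov(u)\to\Gamma_u$ and $\Cov(u,a)=O(\kappa)$. Thus $Q_g=-\tau\Sigma^{-1}N+o(\tau)$, $Q_b=o(\tau)$ and $[Q^\top h]=O(\tau)$. Since $\tau\Lambda=\mu$,
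\begin{equation}\label{eq:C}
\mu^{-1}\mathcal C\dot v=-\Cov\big(\psi,\ \dot x+\phi_b(v)\dot b\big)\Sigma^{-1}N+o(1)\|\dot v\| .
\end{equation}

\emph{Step 2: reduction to a determinant.} Define a linear map on matrices $\Theta\in\mathbb C^{d\times n}$ by
\[
\cG(\lambda)\Theta=\mu^{-1}\mathcal C(\lambda-\cL_0)^{-1}(\Theta\rho).
\]
For $|\lambda|\ge3/4$, the operator $\lambda-\cL$ is a finite rank perturbation of the invertible operator $\lambda-\cL_0$. It is invertible if $\det(I-\mu\cG(\lambda))\ne0$, and otherwise $\lambda$ is an eigenvalue.

The matrices $\phi_b(v)$ are bounded and tend to $f'=f'(\xi_b)$ in probability. By \eqref{eq:L0}, \eqref{eq:C} and dominated convergence, $\lambda\cG(\lambda)$ converges uniformly on $|\lambda|\ge3/4$ to a limit $\lambda\cG_\infty(\lambda)$. To compute it, put $\rho=\xi_a-y$ and solve the limiting triangular system:
\[
\dot b=\frac{\Theta_b\rho}{\lambda-\frac12},\qquad\dot x=\frac{\Theta_x\rho+\frac12(\Phi-f')\dot b}{\lambda-\frac12}.
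\]
It follows that $\dot x+f'\dot b$ equals a deterministic matrix times $\rho$, plus
\[
\chi(\lambda)\,f'\Theta_b\rho,\qquad\chi(\lambda)=\frac{\lambda-1}{(\lambda-\frac12)^2}.
\]
Now $\psi$ and $f'$ depend only on $\xi_b$, while $\rho$ is independent of $\xi_b$ and has mean $-y$. Hence
\[
\cG_\infty(\lambda)\Theta=\chi(\lambda)\Cov(\psi,f'\Theta_by)\,\Sigma^{-1}N .
\]
This map factors through $p=\Theta_by\in\mathbb C^{d-n}$. Composing its two factors in the opposite order gives
\[
p\mapsto\tfrac12\chi(\lambda)\Cov(\xi_b,f'p)\Sigma^{-1}Ny=\chi(\lambda)Bp,
\]
by Gaussian integration by parts. Therefore, for every scalar $s$,
\begin{equation}\label{eq:det}
\det\big(I-s\,\cG_\infty(\lambda)\big)=\prod_k\big(1-s\beta_k\chi(\lambda)\big).
\end{equation}

\emph{Step 3: the roots.} Suppose $\mu_\infty<\infty$, and put $\nu=\mu_\infty\beta_k$. For $s=\mu_\infty$, the zeros of the $k$th factor in $|\lambda|\ge3/4$ are those of
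\[
q_\nu(\lambda)=\lambda^2-(1+\nu)\lambda+\tfrac14+\nu .
\]
We have $q_\nu(1)=\frac14$, $q_\nu(-1)=\frac94+2\nu$ and $q_\nu(0)=\frac14+\nu$. So both roots lie in the open unit disk exactly when $-9/8<\nu<3/4$.

In case (a), \eqref{eq:det} is therefore bounded away from zero on $|\lambda|\ge r$ for some $r\in(3/4,1)$. By uniform convergence, $\cL$ eventually has no spectrum there.

If $\nu>3/4$, the product of the roots exceeds one. If $\nu<-9/8$, there is a root below $-1$. In either case Hurwitz's theorem gives an eigenvalue of $\cL$ outside the closed unit disk.

Finally suppose $\mu_\infty=\infty$, and put $\lambda=\mu\ell$. Since $\lambda\chi(\lambda)\to1$ as $\lambda\to\infty$, we have
\[
\det\big(I-\mu\cG(\mu\ell)\big)\to\prod_k(1-\beta_k/\ell)
\]
locally uniformly in $\ell\ne0$. By Hurwitz's theorem, each $\beta_k\ne0$ yields an eigenvalue $\mu(\beta_k+o(1))$. This completes (b).
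\end{proof}

\section{Conclusion}\label{sec:concl}

Ensemble Kalman RMLE can sample posteriors that no Gaussian approximates, but only down to a definite noise level. For the model \eqref{eq:model} with $\kappa\to0$, $f$ nowhere affine and $B\ne0$, the mean field results are as follows. In every row, all Gaussians are asymptotically singular to the posterior.
\begin{center}
\begin{tabular}{ll}
\hline
Noise level & Ensemble Kalman RMLE\\
\hline
$\kappa^{3/2}\ll\delta\ll\kappa$ & converges with \eqref{eq:sched}, with total variation error tending to $0$\\
$\kappa^2\ll\delta\ll\kappa^{3/2}$ & accurate equilibria exist, and all are linearly unstable\\
$\delta\ll\kappa^2$ & every equilibrium has total variation error tending to $1$\\
\hline
\end{tabular}
\end{center}

The results require $\kappa$ to be small, and their constants depend on the number of observations. For finite ensembles of \eqref{eq:T} we have proved closeness in the coordinates $u$, not in total variation. We have not shown convergence from the prior without the schedule \eqref{eq:sched}, nor described the dynamics after stability is lost. Proposition~\ref{prop:frozen} suggests that with very accurate data the gain should not be re-estimated from particles that already fit the data. How to adapt it safely for strongly nonlinear maps remains open.

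\end{document}
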